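# Minimum weighted clique cover in claw-free perfect graphs, one vertex at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonomo, Oriolo, Snels and Stauffer showed that a minimum weighted clique cover of a claw-free perfect graph on $n$ vertices can be found in time $O(n^3)$, and that it can be taken integral when the weights are. Their proof calls a maximum weighted stable set algorithm that rests on a decomposition theorem for claw-free graphs and on weighted matching. We give a short proof that needs neither. The vertices are inserted one by one, and three runs of Dijkstra's algorithm update an optimal stable set and an optimal cover together. The only other result used is the classical min-max theorem for perfect graphs. We also reprove, by one rounding argument, their theorem that edge-vertex incidence matrices of bidirected graphs have the weak Edmonds-Johnson property.

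**Keywords:** clique cover, claw-free perfect graphs, shortest paths, Edmonds-Johnson property

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with weights $w:V\to\mathbb Q$. A *weighted clique cover*, or just *cover*, is a list of cliques $K$ with weights $y_K>0$ such that $\sum_{K\ni v}y_K\ge w(v)$ for all $v\in V$. Its *value* is $\sum_K y_K$, and it is *integral* if every $y_K$ is an integer. We write MWCC for a cover of minimum value and MWSS for a stable set of maximum weight.

A clique meets a stable set $S$ at most once, so every cover has value at least $w(S)$. If equality holds, both are optimal. For perfect graphs, equality is attained by the weighted form of the perfect graph theorem, due to Fulkerson [9] and Lovász [15]:

> **(PG)** If $G$ is perfect and $w$ is non-negative and integral, then some integral cover has value equal to the weight of a MWSS.

Grötschel, Lovász and Schrijver [10] compute both optima in polynomial time with the ellipsoid method. We are concerned with perfect graphs that are *claw-free*, meaning that no vertex has three pairwise non-adjacent neighbors. For these, Hsu and Nemhauser [12] gave a combinatorial MWCC algorithm, which can be run in time $O(n^5)$. The main result of Bonomo, Oriolo, Snels and Stauffer [4] lowers the bound to $O(n^3)$. Another treatment, through strip-compositions, is given in [3].

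The proof in [4] has three stages. It first obtains a MWSS from the algorithm of Faenza, Oriolo and Stauffer [8], which decomposes the graph and solves a weighted matching problem. (The faster algorithm of Nobili and Sassano [17] also uses a decomposition.) It then finds an integral solution of a system $Ax\le b$, where $b$ is integral and

$$
a_{ij}\in\mathbb Z\ \text{ for all } i,j,\qquad \sum_j|a_{ij}|\le 2\ \text{ for all } i. \tag{1}
$$

This is done by Schrijver's elimination method [19], or by shortest paths and 2-SAT. Finally, it solves a MWCC problem in the neighborhood of each vertex of the stable set, by a subroutine whose details are deferred.

We keep the system of [4], slightly reformulated, and dispense with all three subroutines. The main saving is that the stable set no longer has to come from elsewhere. When a vertex is inserted, the shortest paths that repair the cover also describe an alternating walk through that vertex. The difficulty is that such a walk might repeat vertices or have chords. Applying (PG) to the subgraph induced by the walk and the old stable set shows that a shortest walk does neither, with no case analysis. The authors of [4] remark that their augmenting path approach to computing both optima together would take time $O(n^4)$; the one below takes $O(n^3)$.

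Several of the ideas are borrowed. The insertion scheme follows the Hungarian method [14]. Symmetric differences of stable sets in claw-free graphs, and the view of vertices outside a stable set as edges, go back to Berge [2] and Minty [16]. Updating a solution by running Dijkstra's algorithm [6] on its slacks is a known technique for difference constraints [5, 18] and for systems like (1) [20]. Moving a solution into a box of propagated bounds is in the spirit of Even, Itai and Shamir [7] and of Bar-Yehuda and Rawitz [1].

Section 2 proves the $O(n^3)$ bound, for weighted and unweighted covers at once. Section 3 is independent of it and proves the other title result of [4], that matrices satisfying (1) have the weak Edmonds-Johnson property. We do not revisit the further results of [4] on general systems, such as the computation of tight closures. Running times count arithmetic operations, including integer division.

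## 2 Clique covers in claw-free perfect graphs

In Sections 2.1 and 2.2, $G$ is claw-free and perfect, and $w$ is non-negative and integral. We write $N(U)$ for the set of vertices with a neighbor in $U$, and $N[s]$ for $N(s)\cup\{s\}$.

### 2.1 Covers as solutions of a linear system

Fix a stable set $S$. A vertex $v\notin S$ has at most two neighbors in $S$. Give $v$ two *ends* $e$ and $\bar e$, with $\bar{\bar e}=e$. *Attach* one end to each neighbor of $v$ in $S$, and call any remaining end *loose*. Put $c(e)=w(s)$ if $e$ is attached to $s$, and $c(e)=0$ if $e$ is loose.

Each end $e$ has a variable $x_e$, which stands for the amount of $v$ covered by cliques through $s$. We also use a dummy symbol $o$, with $x_o=0$. A *conflict* is either

- a pair $\{e,f\}$ of ends that are attached to the same vertex and belong to two non-adjacent vertices, or
- a pair $\{e,o\}$, where $e$ is any end.

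The *system of $S$* is

$$
x_e+x_{\bar e}=w(v)\qquad\text{for each } v\notin S, \text{ with ends } e,\bar e, \tag{2}
$$

$$
x_e+x_f\le c(e)\qquad\text{for each conflict } \{e,f\},\ e\ne o. \tag{3}
$$

The equivalence below is that of [4, Section 2.2]. In our proof the cliques are given by an explicit formula.

**Lemma 1.** *$S$ is a MWSS if and only if its system has an integral solution. Moreover, in time $O(n^2)$ one can turn*

*(a) an integral cover of value $w(S)$ with $O(n)$ cliques into a non-negative integral solution;*

*(b) an integral solution into an integral cover of value $w(S)$ with at most $2n$ cliques.*

*Proof.* If $S$ is a MWSS, (PG) gives an integral cover $y$ of value $w(S)$. For any such cover,
$$w(S)\le\sum_{s\in S}\sum_{K\ni s}y_K\le\sum_Ky_K=w(S).$$
So each of its cliques contains exactly one vertex of $S$, and those containing $s$ have total weight $w(s)$. For an end $e$ of $v$ attached to $s$, let $x_e$ be the total weight of the cliques containing both $v$ and $s$. For a loose end let $x_e=0$. Then (3) holds and $x_e+x_{\bar e}\ge w(v)$. Lower the entries, keeping them non-negative integers, until (2) holds. This also proves (a).

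Conversely, let $x$ be an integral solution and let $s\in S$. By claw-freeness and (PG) with unit weights, $N(s)$ can be partitioned into two cliques $L$ and $R$, possibly empty. We find them by 2-coloring the complement of $G[N(s)]$. Write $x_v$ for the variable of the end of $v$ attached to $s$, and set
$$
K_{s,k}=\{s\}\cup\{u\in L: x_u\ge k\}\cup\{v\in R: x_v>w(s)-k\},\qquad k=1,\dots,w(s).
$$
If $u\in L$ and $v\in R$ both lie in $K_{s,k}$, then $x_u+x_v>w(s)$, so they are adjacent by (3). Hence $K_{s,k}$ is a clique. Since $x_v\le w(s)$, each $v\in N(s)$ lies in $\max(x_v,0)$ of these cliques. Loose ends have $x_e\le0$, so by (2) the cliques $K_{s,k}$, over all $s$ and $k$ and each with weight 1, form a cover of value $w(S)$. Thus $S$ is a MWSS.

As $k$ grows, each vertex of $N(s)$ changes its membership in $K_{s,k}$ at most once. After sorting these thresholds we can list the cliques for $s$ as at most $|N[s]|$ cliques with multiplicities, in time $O(|N[s]|^2)$. Since $\sum_{s\in S}|N[s]|\le 2n$, this proves (b). ∎

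### 2.2 Inserting a vertex

Let $r\in V$. Suppose that we have a MWSS $S$ of $G-r$, together with an integral cover of $G-r$ of value $w(S)$ that has $O(n)$ cliques.

For an integer $t\ge0$, let $w_t$ be $w$ with the weight of $r$ replaced by $t$. Let $\Sigma_t$ be the system of $S$ in $G$ for the weights $w_t$. The given cover is a cover of $G$ for $w_0$, so Lemma 1(a) provides a non-negative integral solution $x$ of $\Sigma_0$. We fix this $x$, and let $\sigma(e,f)\ge 0$ be its slack in the inequality (3) of the conflict $\{e,f\}$.

Let $r_1,r_2$ be the ends of $r$, and put $T=\{o,r_1,r_2\}$. Note that $x$ vanishes on $T$. For $p\in T$, and $q$ an end or $o$, a *chain* from $p$ to $q$ is a sequence of conflicts
$$
\{p,e_1\},\ \{\bar e_1,e_2\},\ \dots,\ \{\bar e_k,q\}\qquad\text{with } e_1,\dots,e_k\notin T.
$$
For $k=0$ this is the single conflict $\{p,q\}$. The chain makes $k$ *visits*, to the vertices owning $e_1,\dots,e_k$, which need not be distinct. Its *length* is the sum of its slacks. Let $d(p,q)$ be the least length of a chain from $p$ to $q$, or $\infty$ if there is none. Reversing chains shows that $d$ is symmetric on $T$.

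Chains from $p$ are the walks from a source in a digraph on $O(n)$ nodes. The other nodes are the ends and $o$. There is an arc from the source to $f$ for each conflict $\{p,f\}$, and an arc from $e\notin T$ to $f$ for each conflict $\{\bar e,f\}$. The arc lengths are the slacks. Three runs of Dijkstra's algorithm therefore find all values $d(p,q)$ in time $O(n^2)$. By comparing the pairs (length, number of arcs) lexicographically, they also find shortest chains with fewest visits.

Let $z$ be any solution of $\Sigma_t$. Every conflict satisfies $(z_e-x_e)+(z_f-x_f)\le\sigma(e,f)$. When we add these inequalities along a chain, the terms of $e_i$ and $\bar e_i$ cancel by (2). Hence

$$
z_p+z_q\ \le\ \text{the length of any chain from } p \text{ to } q\qquad(p,q\in T). \tag{4}
$$

A *barrier* is either a chain from $r_1$ to $r_2$, or a pair of chains from $r_1$ to $o$ and from $r_2$ to $o$. For a pair, we add the lengths and the visits. Barriers exist, since $\{r_1,o\}$ and $\{r_2,o\}$ are conflicts. As $z_{r_1}+z_{r_2}=t$, inequality (4) shows that a barrier of length less than $t$ makes $\Sigma_t$ infeasible.

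Choose a barrier $B$ of minimum length $\tau$ and, subject to this, with fewest visits. The shortest path computations above supply one. Let $U$ consist of $r$ and the vertices visited by $B$. The next lemma updates the stable set.

**Lemma 2.** *(a) For $0\le t\le\tau$, $S$ is a MWSS of $G$ for $w_t$.*

*(b) The set $S^*=(S\setminus N(U))\cup U$ is stable, and $w(S^*)=w(S)+w(r)-\tau$.*

*Proof.* We first prove the following.

> (∗) Let $S\cup\{r\}\subseteq X\subseteq V$, and suppose that $S$ is not a MWSS of $G[X]$ for $w_t$. Then there are a stable set $I$ with $r\in I\subseteq X\setminus S$ and a barrier with $|I|-1$ visits whose length is $w(S\cap N(I))-w(I\setminus\{r\})<t$.

Take a stable set $S'\subseteq X$ with $w_t(S')>w_t(S)$. By claw-freeness, the components of $G[S\triangle S']$ are paths and cycles. One of them, with vertex set $Q$, has $w_t(Q\setminus S)>w_t(Q\cap S)$. The set $S\triangle Q$ is stable and $S$ is optimal in $G-r$, so $r\in Q$. Put $I=Q\setminus S$. Then $Q\cap S=S\cap N(I)$, which gives the strict inequality in (∗).

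Among the ends of the vertices of $I$, pair any two that are attached to the same vertex, and pair each remaining end with $o$. These pairs are conflicts, because $I$ is stable. Read along $Q$ from $r$, they form a barrier with $|I|-1$ visits: one chain if $Q$ is a cycle, and two if it is a path. Their right-hand sides in (3) add up to $w(S\cap N(I))$. Their left-hand sides at $x$ add up to $w(I\setminus\{r\})$ by (2). This proves (∗).

Part (a) follows from (∗) with $X=V$, since no barrier is shorter than $\tau$.

For (b), take $X=S\cup U$ and $t=\tau+1$. All conflicts of $B$, and the equations (2) of all vertices of $U$, belong to the system of $S$ in $G[X]$ for $w_t$. The summation that gave (4) therefore shows that this system is infeasible. The graph $G[X]$ is claw-free and perfect, so by Lemma 1, $S$ is not a MWSS of it for $w_t$.

Now (∗) gives a stable set $I\subseteq U$ and a barrier with $|I|-1$ visits. Its length is an integer less than $\tau+1$, and so equals $\tau$. Since $B$ makes at least $|U|-1$ visits, the choice of $B$ forces $I=U$. Thus $U$ is stable and $\tau=w(S\cap N(U))-w(U\setminus\{r\})$, which is (b). ∎

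The same distances update the cover.

**Lemma 3.** *If $\Sigma_t$ has an integral solution, then one can be computed from $x$ and $d$ in time $O(n)$.*

*Proof.* By (4), there exist integers $a_o=0$, $a_{r_1}$, $a_{r_2}$ with $a_{r_1}+a_{r_2}=t$ and

$$
a_p+a_q\le d(p,q)\qquad\text{for all } p,q\in T. \tag{5}
$$

Condition (5) says that $t\le d(r_1,r_2)$ and that $a_{r_i}\le m_i:=\min\{d(o,r_i),\lfloor d(r_i,r_i)/2\rfloor\}$ for $i=1,2$. So we may take $a_{r_1}=m_1$ and $a_{r_2}=t-m_1$.

We next define bounds on the change in each variable. For $p\in T$ put $\ell_p=u_p=a_p$. For an end $e\notin T$ put
$$
u_e=\min_{p\in T}\,\bigl(d(p,e)-a_p\bigr),\qquad \ell_e=-u_{\bar e}.
$$
These numbers are finite, since $\{o,e\}$ is a conflict. A chain from $p$ to $e$, followed by the reverse of a chain from $q$ to $\bar e$, is a chain from $p$ to $q$. Hence (5) gives $u_e+u_{\bar e}\ge0$, that is, $\ell_e\le u_e$.

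We claim that

$$
\ell_e+u_f\le\sigma(e,f)\qquad\text{for every conflict } \{e,f\}, \text{ taken in either order.} \tag{6}
$$

We have $u_f\le d(p,f)-a_p$ for all $p\in T$, by definition if $f\notin T$ and by (5) if $f\in T$. If $e\in T$, take $p=e$ and use $d(e,f)\le\sigma(e,f)$. Otherwise take $p$ with $\ell_e=a_p-d(p,\bar e)$ and use $d(p,f)\le d(p,\bar e)+\sigma(e,f)$. This proves (6).

Let $\delta_e$ be the point of $[\ell_e,u_e]$ nearest to $0$. We check that the integral vector $x+\delta$ solves $\Sigma_t$. It satisfies (2), because $\delta=a$ on $T$ and $\delta_{\bar e}=-\delta_e$ elsewhere. For (3) we need $\delta_e+\delta_f\le\sigma(e,f)$. This is clear if neither term is positive. If, say, $\delta_e>0$, then $\delta_e=\ell_e$ and $\delta_f\le u_f$, and (6) applies. ∎

### 2.3 The algorithm for MWCC

**Theorem 1.** *Given a claw-free perfect graph on $n$ vertices with rational weights, a MWCC and a MWSS can be found in time $O(n^3)$. If the weights are integers, the cover is integral. In particular, a minimum cardinality clique cover can be found in time $O(n^3)$.*

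*Proof.* Replace negative weights by $0$ and clear denominators. At the end, scale back and drop the vertices of negative weight from the stable set.

Start from the empty graph and insert the vertices one at a time. We maintain a stable set and an integral cover of equal value, the cover having at most $2n+1$ cliques. To insert $r$, proceed as follows.

1. Compute $x$, $d$, $\tau$ and $U$ as in Section 2.2, and put $t=\min\{w(r),\tau\}$.
2. By Lemmas 2(a) and 1, $\Sigma_t$ has an integral solution. Find one by Lemma 3. Turn it into a cover for $w_t$ of value $w(S)$ by Lemma 1(b).
3. If $w(r)>\tau$, add the clique $\{r\}$ with weight $w(r)-\tau$, and replace $S$ by $S^*$.

The result is an integral cover for $w$. Its value equals the weight of the resulting stable set, by Lemma 2(b) when step 3 applies, so both are optimal. Each of the $n$ insertions takes time $O(n^2)$. The integers that occur are $O(n\max_v w(v))$ in absolute value, because every slack is at most $\max_v w(v)$. The last assertion is the case $w\equiv1$. ∎

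## 3 The weak Edmonds-Johnson property for matrices satisfying (1)

Let $A$ satisfy (1), let $b$ be integral, and put $P=\{x:Ax\le b\}$. The *Chvátal-Gomory closure* $P'$ is the set of points of $P$ that satisfy $cx\le\lfloor\gamma\rfloor$ whenever $c$ is integral and $cx\le\gamma$ is valid for $P$. Following [4], a matrix $M$ has the *weak Edmonds-Johnson property* if every polyhedron $\{x: d_1\le x\le d_2,\ b_1\le Mx\le b_2\}$ with $d_1,d_2,b_1,b_2$ integral contains an integral point exactly when its closure is non-empty.

We again move a point to the nearest point of a box. When $x$ is integral, the next lemma is the rounding step of Hochbaum, Megiddo, Naor and Tamir [11], in the general form given by Kimura and Nakayama [13]. Allowing $x$ to be fractional lets us construct an integral point without assuming that one exists.

**Lemma 4.** *Let $x,z\in P$, and let $x'_j$ be the point of $[\lfloor z_j\rfloor,\lceil z_j\rceil]$ nearest to $x_j$. Then $x'\in P$, and $x'_j$ is an integer whenever $x_j$ or $z_j$ is.*

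*Proof.* The second assertion is immediate. The construction commutes with changing the sign of a coordinate. It therefore suffices to check rows of the forms $x_j\le\beta$ and $x_j+x_k\le\beta$, where $j=k$ is allowed.

For the first form, $x'_j\le\lceil z_j\rceil\le\beta$. The second is clear if $x'_j\le x_j$ and $x'_k\le x_k$. If, say, $x'_j>x_j$, then $x'_j=\lfloor z_j\rfloor$, and
$$x'_k\le\lceil z_k\rceil\le\lceil\beta-z_j\rceil=\beta-x'_j. \qquad ∎$$

The equivalence of (i) and (iii) below is stated in [4], where it is traced to [19].

**Theorem 2.** *If $A$ satisfies (1) and $b$ is integral, the following are equivalent:*

*(i) $P$ contains an integral point;*

*(ii) $P'\neq\emptyset$;*

*(iii) for each $j$, some point of $P$ has an integral $j$-th coordinate.*

*In particular, every matrix satisfying (1) has the weak Edmonds-Johnson property.*

*Proof.* Integral points of $P$ lie in $P'$, so (i) implies (ii).

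Suppose that $P\ne\emptyset$ and that (iii) fails for $j$. The projection of $P$ on $x_j$ is then a closed interval strictly between two consecutive integers $h$ and $h+1$. Both $x_j\le h$ and $x_j\ge h+1$ hold on $P'$, so $P'=\emptyset$. Thus (ii) implies (iii).

Given (iii), choose one point for each $j$ and combine these points successively by Lemma 4. The result is an integral point of $P$, so (i) holds.

For the last assertion, observe that if $M$ satisfies (1), then so does the matrix obtained by stacking $M$, $-M$, the identity and its negative. ∎
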